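\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}_n}
\newcommand{\Mh}{\widehat{\mathcal{M}}_n}
\newcommand{\mh}{\widehat{m}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\Rs}{R^{\star}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Card}{Card}

\title{$V$-fold penalization simplified:\\ a short proof of the oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of Arlot's oracle inequality for $V$-fold
penalization: in heteroscedastic regression, the selected histogram estimator has an
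excess loss within a factor $1+o(1)$ of the best one, with probability $1-O(n^{-2})$.

The proof relies on a pathwise comparison of the true and empirical estimation errors,
which holds for models of every dimension. No moment of an inverse cell count is needed,
nor any separate treatment of small, intermediate and large models. The only results
quoted are Bernstein's inequality and the bounded differences inequality.

The argument gives an explicit rate for the leading constant, which is uniform in $V$ for
the weighted form of the penalty. It also yields the suboptimality of $V$-fold
cross-validation, with the exact asymptotic constant.
\end{abstract}

\section{Introduction}

The empirical risk of an estimator underestimates its prediction error, and two remedies
are in common use. One adds a penalty, as do Akaike \cite{Aka} and Mallows \cite{Mal}. The
other evaluates the estimator on data that were not used to fit it, as in cross-validation
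(Stone \cite{Sto}) and its $V$-fold version, VFCV (Geisser \cite{Gei}). Since VFCV trains
on a fraction of the sample, it has a bias of its own, for which Burman \cite{Bur} proposed
a correction. Arlot \cite{Arl08} combined the two remedies in \emph{$V$-fold penalization},
a subsampling analogue of Efron's penalty \cite{Efr} which extends Burman's criterion.

The main result of \cite{Arl08}, its Theorem~2, states that $V$-fold penalization selects a
histogram estimator whose loss is equivalent to that of the oracle, even when $V$ is fixed
and the noise is heteroscedastic. Its Theorem~1 shows that VFCV lacks this property.
Oracle inequalities of the same kind were later obtained by Arlot \cite{Arl09} for
exchangeable resampling penalties, by Arlot and Lerasle \cite{AL} in density estimation, and
by Navarro and Saumard \cite{NS} for strongly localized bases of dimension $O(n/\ln(n)^2)$.
In regression, much of the work goes into the concentration of the excess loss. In
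\cite{Arl08} this takes bounds on inverse binomial moments, a deviation inequality for
inverses of multinomial counts, and moment inequalities for $U$-statistics. In \cite{NS} it
takes the empirical process analysis of Saumard \cite{Sau}.

\medskip

Our purpose is to prove the theorem of \cite{Arl08}, under the same assumptions, without
these tools. On a histogram model, the true and the empirical estimation errors are sums of
the same nonnegative terms, weighted by the probabilities and by the frequencies of the
cells respectively. The empirical error is easy to control, because its conditional mean
does not depend on the cell counts. The true error is then controlled through the ratio of
the weights. The resulting lower bound is crude for large models, but it is an
\emph{increasing} function of their risk, and an oracle inequality requires no more. The
penalty is, like the empirical error, a sum of squares of linear forms, so that one lemma
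handles both.

\medskip

Sect.~\ref{sec.loss} contains the bound on the loss (Prop.~\ref{pro.loss}) and, as a
by-product, the suboptimality of VFCV (Thm.~\ref{thm.cv}). Sect.~\ref{sec.pen} contains the
bound on the penalized criterion (Prop.~\ref{pro.crit}) and the oracle inequality
(Thm.~\ref{thm.main}), whose proof does not use Thm.~\ref{thm.cv}. In Sect.~\ref{sec.disc}
we say which ideas are borrowed and which steps have been removed. Probabilistic tools are
collected in App.~\ref{sec.tools} and proofs in App.~\ref{sec.proofs}.

\section{Performance of histograms and of $V$-fold cross-validation}\label{sec.loss}

\subsection{Framework}

Let $(X_i,Y_i)_{1\le i\le n}$, $n\ge3$, be independent copies of a pair
$(X,Y)\in\mathcal{X}\times\mathbb{R}$ with law $P$, and let $P_n$ be their empirical
distribution. Write $s(X)=\E[Y\mid X]$ and $\sigma(X)^2=\Var(Y\mid X)$. For a predictor
$t:\mathcal{X}\to\mathbb{R}$, let $\gamma(t)$ be the function $(x,y)\mapsto(t(x)-y)^2$. The
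excess loss of $t$ is
\[
\ell(s,t):=P\gamma(t)-P\gamma(s)=P(t-s)^2 .
\]

Each $m$ in a finite set $\M$ indexes a deterministic partition
$(I_\lambda)_{\lambda\in\Lambda_m}$ of $\mathcal{X}$ into $D_m$ cells. For each cell, put
\begin{gather*}
p_\lambda:=\mathbb{P}(X\in I_\lambda),\qquad
\mu_\lambda:=\E[Y\mid X\in I_\lambda],\qquad
v_\lambda:=\Var(Y\mid X\in I_\lambda),\\
J_\lambda:=\{i: X_i\in I_\lambda\},\qquad N_\lambda:=\Card(J_\lambda),\qquad
\muh_\lambda:=\frac1{N_\lambda}\sum_{i\in J_\lambda}Y_i .
\end{gather*}
The best histogram $s_m$ and the least-squares estimator $\sh_m$ take the values
$\mu_\lambda$ and $\muh_\lambda$ on $I_\lambda$. As in \cite[App.~B.3]{Arl08}, we set
$\ell(s,\sh_m)=+\infty$ when some $N_\lambda$ is zero.

Given a partition $(B_j)_{1\le j\le V}$ of $\{1,\dots,n\}$ into $V\ge2$ blocks, let
$n_j:=\Card(B_j)$. We denote by $P_n^{(j)}$ and $P_n^{(-j)}$ the empirical distributions of
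the data inside and outside $B_j$. The estimators computed from the data outside $B_j$ are
$\sh_m^{(-j)}$ and $\muh_\lambda^{(-j)}$.

\subsection{The excess loss of histogram estimators}

We keep the labels of \cite{Arl08} for the assumptions. None of their constants depends on
$n$.
\begin{itemize}
\item[\textbf{(P1)}] $\Card(\M)\le c_{\mathcal{M}}\,n^{\alpha}$, with $\alpha\ge0$.
\item[\textbf{(Ab)}] $|Y|\le A$ a.s.
\item[\textbf{(An)}] $\sigma(X)\ge\sigma_{\min}>0$ a.s.
\item[\textbf{(Ar)}] $D_m\min_{\lambda\in\Lambda_m}p_\lambda\ge c_{\mathrm r}>0$ for every
$m\in\M$.
\end{itemize}
Both the loss and the selection criteria will be compared with the deterministic quantity
$R_m$ below, up to a relative error of order $\theta_n$:
\[
R_m:=\ell(s,s_m)+\frac1n\sum_{\lambda\in\Lambda_m}v_\lambda,\qquad
\Rs:=\min_{m\in\M}R_m,\qquad
\theta_n:=\sqrt{\frac{\ln(n)}{n\Rs}}+\ln(n)\sqrt{\Rs}.
\]

\begin{proposition}\label{pro.loss}
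Assume \textup{(P1), (Ab), (An), (Ar)} and let $K\ge1$. There is a constant $L$, depending
only on $K$ and on the constants in these assumptions, such that if $L\theta_n\le1$, the
following holds with probability at least $1-Ln^{-2}$. For every $m\in\M$,
\begin{equation}\label{eq.low}
\ell(s,\sh_m)\ge(1-L\theta_n)\min\{R_m,K\Rs\}.
\end{equation}
For every $m\in\M$ such that $R_m\le K\Rs$,
\begin{equation}\label{eq.up}
\ell(s,\sh_m)\le(1+L\theta_n)R_m
\qquad\text{and}\qquad
\min_{\lambda\in\Lambda_m}N_\lambda\ge\frac1{L\theta_n}.
\end{equation}
\end{proposition}

\subsection{Cross-validation with a fixed $V$}

VFCV selects a minimizer $\mh_{\mathrm{CV}}$ of
$V^{-1}\sum_jP_n^{(j)}\gamma(\sh_m^{(-j)})$ among the models for which all the
$\sh_m^{(-j)}$ are defined. Applying Prop.~\ref{pro.loss} to the training samples gives a
two-sided version of \cite[Thm.~1]{Arl08}.

\begin{theorem}\label{thm.cv}
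Let $X$ be uniform on $[0,1]$ and $Y=X+\sigma\epsilon$, where $\sigma>0$, $\epsilon$ is
bounded, $\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]=1$. Let $m\in\M=\{1,\dots,n\}$
index the partition of $[0,1]$ into $m$ equal intervals, and let the blocks be
deterministic with $|n_j-n/V|<1$. Put
\[
\rho:=\frac V{V-1}\qquad\text{and}\qquad \kappa(V):=\frac{\rho^{2/3}+2\rho^{-1/3}}3-1 .
\]
There is a constant $K_1$, depending only on $\sigma$, $\|\epsilon\|_\infty$ and $V$, such
that with probability at least $1-K_1n^{-2}$,
\[
\left|\frac{\ell(s,\sh_{\mh_{\mathrm{CV}}})}{\inf_{m\in\M}\ell(s,\sh_m)}-1-\kappa(V)\right|
\le\min\{n^{-1/13},\ln(n)^{-1/5}\}.
\]
\end{theorem}

\begin{remark}
With $y=\rho^{-1/3}$ we have $\kappa(V)=(1-y)^2(1+2y)/(3y^2)$, which is positive and
decreasing in $V$. The lower bound of \cite{Arl08} has the smaller constant
$2^{2/3}(1-y)^2/3$, and therefore follows. The first comment after Theorem~1 of
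\cite{Arl08} describes that constant as exact; it should be replaced there by $\kappa(V)$.
\end{remark}

\section{$V$-fold penalties}\label{sec.pen}

\subsection{Definition}

The procedure is Algorithm~2 of \cite{Arl08}. Its parameters are an integer $V\ge2$ and a
constant $C\ge V-1$.

\begin{algo}[$V$-fold penalization for histograms]\label{alg}\leavevmode
\begin{enumerate}
\item Keep the set $\Mh$ of the models $m\in\M$ such that
$\min_{\lambda\in\Lambda_m}N_\lambda\ge3$.
\item For each $m\in\Mh$, take blocks $(B_j)_{1\le j\le V}$ which split every cell evenly:
the numbers $k_{\lambda j}:=\Card(B_j\cap J_\lambda)$ satisfy
\begin{equation}\label{eq.strat}
|k_{\lambda j}-N_\lambda/V|<1\qquad\text{for all }\lambda\in\Lambda_m,\ 1\le j\le V .
\end{equation}
\item Select any minimizer $\mh$ over $\Mh$ of $P_n\gamma(\sh_m)+\pen_{\mathrm{VF}}(m)$, where
\[
\pen_{\mathrm{VF}}(m):=\frac CV\sum_{j=1}^V\bigl(P_n-P_n^{(-j)}\bigr)\gamma\bigl(\sh_m^{(-j)}\bigr).
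\]
\end{enumerate}
\end{algo}

As in \cite[App.~B.5]{Arl08}, the blocks used for $m$ are independent of the data
conditionally on $(J_\lambda)_{\lambda\in\Lambda_m}$. If $\Mh$ is empty, $\sh_{\mh}$ stands
for any predictor bounded by $A$.

\begin{remark}[Two normalizations]
The computations of \cite{Arl08} give each training point the weight $V/(V-1)$. They thus
concern the \emph{weighted penalty}
\[
\pen_W(m):=\frac CV\sum_{j=1}^V\bigl(P_n-P_n^{W_j}\bigr)\gamma\bigl(\sh_m^{(-j)}\bigr),
\qquad
P_n^{W_j}:=\frac V{(V-1)n}\sum_{i\notin B_j}\delta_{(X_i,Y_i)} .
\]
The two penalties agree when the blocks have equal sizes, which \eqref{eq.strat} does not
guarantee. We prove the theorem for both. Lemma~\ref{le.norm} is used only to pass from
$\pen_W$ to $\pen_{\mathrm{VF}}$.
\end{remark}

\subsection{The penalized criterion}

The amount of overpenalization is limited by a constant $\eta\ge1$:
\begin{itemize}
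\item[\textbf{(P3)}] $V-1\le C\le\eta(V-1)$.
\end{itemize}

\begin{proposition}\label{pro.crit}
Assume \textup{(P1), (P3), (Ab), (An)}. There is a constant $L$, depending on the constants
in these assumptions but not on $V$, such that if $\theta_n\le1$, then with probability at
least $1-Ln^{-2}$, every $m\in\Mh$ satisfies
\begin{equation}\label{eq.crit}
(1-L\theta_n)R_m\le P_n\gamma(\sh_m)+\pen_W(m)-P_n\gamma(s)
\le\Bigl(2\eta-1+L\theta_n+\frac{3\eta}{\min_\lambda N_\lambda}\Bigr)R_m .
\end{equation}
\end{proposition}

\subsection{Oracle inequalities and asymptotic optimality}

The last two assumptions of \cite{Arl08} are the following.
\begin{itemize}
\item[\textbf{(P2)}] Some $m_0\in\M$ satisfies $\sqrt n\le D_{m_0}\le c_{\mathrm{rich}}\sqrt n$.
\item[\textbf{(Ap)}] $C_{\mathrm b}^-D_m^{-\beta_1}\le\ell(s,s_m)\le C_{\mathrm b}^+D_m^{-\beta_2}$
for every $m\in\M$, with $\beta_1\ge\beta_2>0$ and $C_{\mathrm b}^\pm>0$.
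\end{itemize}

\begin{theorem}\label{thm.main}
Assume \textup{(P1), (P2), (P3), (Ab), (An), (Ap), (Ar)}, and let $\mh$ be given by
Algorithm~\ref{alg}. Let
\[
0<\delta<\delta_0:=\min\Bigl\{\frac1{2(1+\beta_1)},\frac{\beta_2}4,\frac14\Bigr\}
\qquad\text{and}\qquad
\epsilon_n:=\min\{n^{-\delta},\ln(n)^{-1/5}\}.
\]
There is a constant $K_2$, depending only on $\delta$, $V$ and the constants in the
assumptions, such that with probability at least $1-K_2n^{-2}$,
\begin{equation}\label{eq.oracle}
\ell(s,\sh_{\mh})\le(2\eta-1+\epsilon_n)\inf_{m\in\M}\ell(s,\sh_m),
\end{equation}
and such that
\begin{equation}\label{eq.oracleE}
\E\bigl[\ell(s,\sh_{\mh})\bigr]\le
(2\eta-1+\epsilon_n)\,\E\Bigl[\inf_{m\in\M}\ell(s,\sh_m)\Bigr]+\frac{A^2K_2}{n^2}.
\end{equation}
The same holds when $\pen_W$ replaces $\pen_{\mathrm{VF}}$, and $K_2$ is then independent of
$V$.
\end{theorem}

Let us relate this statement to the literature.
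\begin{enumerate}
\item For $\eta=1$ it is Theorem~2 of \cite{Arl08}, with an explicit value of $\delta_0$.
The case $\eta>1$ is the first comment which follows that theorem.
\item The proof in \cite{Arl08} is stated to allow $V\le\ln(n)$, and with more work a small
power of $n$, but not $V=n$. For $\pen_W$, every $V$ is allowed here. This includes the
leave-one-out penalty, treated separately in \cite{Arl09}: singletons satisfy
\eqref{eq.strat}, and the two penalties then agree. Uniformity in $V$ was obtained for
density estimation by Arlot and Lerasle \cite{AL}.
\item (P2) and (Ap) serve only to show that $\theta_n=O(\ln(n)n^{-\delta_0})$.
\end{enumerate}

\section{Discussion}\label{sec.disc}

\subsection{The present proof \emph{vs.}\ earlier ones}

Several ingredients are taken from \cite{Arl08}: the decomposition of the loss and of the
empirical risk, the conditioning on the cells, the cell-by-cell expression of the penalty,
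and the use of Bernstein's inequality for the bias term and the cell counts. Comparing both
the loss and the criterion with a deterministic risk goes back to Shibata \cite{Shi} and Li
\cite{Li}. Comparing the empirical and true norms on a model is standard for random designs;
see Baraud \cite{Bar}. A one-sided comparison of this type is applied to conditional
expectations in \cite[Prop.~9]{Arl08}, in order to discard large models. The equivalence of
the true and empirical errors is central to the work of Arlot and Massart \cite{AM} and of
Saumard \cite{Sau}.

The simplification comes from using this comparison pathwise, in both directions and for all
models at once, in \eqref{eq.key}. The expected loss is never computed. Hence inverse
binomial moments \cite[Lemmas~3 and~7]{Arl08} and the concentration of inverse multinomials
by negative association \cite[Lemma~4]{Arl08} are not needed. The monotonicity of the lower
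bound replaces the three ranges of dimensions, and the oracle model need not be located.
Finally, the conditional mean and the deviations of the penalty are governed by a single
number per cell, computed in \eqref{eq.w}. This replaces the reduction to exchangeable
weights \cite[Prop.~2 and Lemma~8]{Arl08} and the moment bounds for $U$-statistics
\cite[Lemma~5 and Prop.~11]{Arl08}.

\subsection{Other blocks and other models}

Like Theorem~2 of \cite{Arl08}, Thm.~\ref{thm.main} concerns histograms and blocks that
satisfy \eqref{eq.strat}. We make no claim about the variant in which one partition into
blocks is shared by all the models. For that variant, and for models beyond histograms, see
\cite{NS}.

\appendix

\section{Probabilistic tools}\label{sec.tools}

\subsection{Two classical inequalities}

Both statements can be found in \cite[Thms.~2.10 and~6.2]{BLM}. Let $U_1,\dots,U_k$ be
independent random variables and $x>0$.

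\emph{Bernstein's inequality.} Assume that the $U_i$ are real and that
$\sum_i\E|U_i|^q\le q!\,\nu c^{q-2}/2$ for every integer $q\ge2$. Then, with probability at
least $1-2e^{-x}$,
\[
\Bigl|\sum_i(U_i-\E U_i)\Bigr|\le\sqrt{2\nu x}+cx .
\]
The assumption holds when $|U_i|\le c$ and $\sum_i\E U_i^2\le\nu$.

\emph{Bounded differences inequality.} Let $Z$ be a function of $U_1,\dots,U_k$ which moves
by at most $c_i$ when $U_i$ alone is changed. Then, with probability at least $1-2e^{-x}$,
\[
(Z-\E Z)^2\le\frac x2\sum_ic_i^2 .
\]

Under (Ab), let $t$ be a fixed predictor bounded by $A$. The variable
$\gamma(t)-\gamma(s)=(t-s)(X)\,(t(X)+s(X)-2Y)$ is bounded by $4A^2$, and its second moment
is at most $16A^2\ell(s,t)$. By Bernstein's inequality, with probability at least
$1-2e^{-x}$,
\begin{equation}\label{eq.bias}
\bigl|P_n(\gamma(t)-\gamma(s))-\ell(s,t)\bigr|
\le\sqrt{\frac{32A^2\ell(s,t)x}n}+\frac{4A^2x}n .
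\end{equation}

\subsection{Sums of squares of linear forms}

The next lemma is an easy block-diagonal case of the Hanson--Wright inequality \cite{HW}. We
prove it directly.

\begin{lemma}\label{le.sq}
Let $\xi_1,\dots,\xi_n$ be independent and centered, each with values in an interval of
length $2A$. Let $(J_\lambda)$ be $D$ disjoint sets of indices such that
$\Var(\xi_i)=v_\lambda$ for $i\in J_\lambda$. For each $\lambda$, let $(a_{\lambda j})_j$ be
finitely many vectors of $\mathbb{R}^n$ supported by $J_\lambda$, with
$w_\lambda:=\sum_j\|a_{\lambda j}\|^2\le3$. Then for every $x>0$, with probability at least
$1-2e^{-x}$,
\[
\Bigl|\sum_{\lambda,j}\langle a_{\lambda j},\xi\rangle^2-\sum_\lambda w_\lambda v_\lambda\Bigr|
\le6A^2\bigl(\sqrt{8Dx}+x\bigr).
\]
\end{lemma}

\begin{proof}
By bounded differences,
$\mathbb{P}(\langle a,\xi\rangle^2>2A^2\|a\|^2z)\le2e^{-z}$ for all $z>0$. Integrating gives
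$\E\langle a,\xi\rangle^{2q}\le2\,q!\,(2A^2\|a\|^2)^q$. The variables
$U_\lambda:=\sum_j\langle a_{\lambda j},\xi\rangle^2$ are independent with means
$w_\lambda v_\lambda$, and $\E U_\lambda^q\le2\,q!\,(6A^2)^q$ by Minkowski's inequality.
Apply Bernstein's inequality with $c=6A^2$ and $\nu=4Dc^2$.
\end{proof}

\section{Proofs}\label{sec.proofs}

\subsection{Notations}

The letter $L$ denotes a positive constant which may change at each occurrence. It depends
only on the parameters allowed in the statement being proved, and so do the meanings of
$O(\cdot)$, ``$n$ large'' and ``$\theta_n$ small''. We take $x:=(\alpha+3)\ln(n)$ throughout.
By (P1), if $O(n)$ inequalities are required for each model and each fails with probability
at most $2e^{-x}$, then all hold with probability at least $1-Ln^{-2}$.

By (Ab) and (An), $\sigma_{\min}^2\le v_\lambda\le A^2$. Also $x/n\le L\theta_n^2R_m$ for
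every $m$. Hence, when $\theta_n\le1$,
\begin{equation}\label{eq.basic}
\Rs\le\theta_n,\qquad \frac{D_m}n\le LR_m,\qquad
\frac{\sqrt{D_mx}}n+\sqrt{\frac{R_mx}n}+\frac xn\le L\theta_nR_m .
\end{equation}

For a given $m$, ``conditionally'' means conditionally on
$(J_\lambda)_{\lambda\in\Lambda_m}$ and on the blocks, if any. Conditionally, the variables
$\xi_i:=Y_i-s_m(X_i)$ satisfy the assumptions of Lemma~\ref{le.sq}. Our conditional
probability bounds are deterministic, so they also hold unconditionally.

When no cell is empty, the true and empirical estimation errors are
\[
p_1(m):=\sum_{\lambda\in\Lambda_m}p_\lambda(\muh_\lambda-\mu_\lambda)^2,\qquad
p_2(m):=\sum_{\lambda\in\Lambda_m}\frac{N_\lambda}n(\muh_\lambda-\mu_\lambda)^2 ,
\]
and Pythagoras' theorem gives
\begin{equation}\label{eq.pyth}
\ell(s,\sh_m)=\ell(s,s_m)+p_1(m),\qquad P_n\gamma(\sh_m)=P_n\gamma(s_m)-p_2(m).
\end{equation}
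Since $np_2(m)=\sum_\lambda(N_\lambda^{-1/2}\sum_{i\in J_\lambda}\xi_i)^2$,
Lemma~\ref{le.sq} applies conditionally with $w_\lambda=1$. By \eqref{eq.basic}, with
probability at least $1-Ln^{-2}$, every model without an empty cell satisfies
\begin{equation}\label{eq.p2}
\Bigl|p_2(m)-\frac1n\sum_{\lambda\in\Lambda_m}v_\lambda\Bigr|\le L\theta_nR_m .
\end{equation}

\subsection{Proof of Thm.~\ref{thm.cv}}

We may take $n$ large, by enlarging $K_1$. Here $\ell(s,s_m)=1/(12m^2)$ and
$v_\lambda=\sigma^2+1/(12m^2)$. Put
\[
u_m:=m\Bigl(\frac{6\sigma^2}n\Bigr)^{1/3},\qquad
r:=\frac1{12}\Bigl(\frac{6\sigma^2}n\Bigr)^{2/3},\qquad f_a(u):=u^{-2}+2au .
\]
On $(0,\infty)$, $f_a$ attains its minimum $3a^{2/3}$ at $a^{-1/3}$. Let $R_m^{(j)}$ be the
value of $R_m$ for the sample size $n-n_j$. Since $n/(n-n_j)=\rho+O(1/n)$, we have uniformly
in $m$ and $j$
\[
R_m=\bigl(1+O(n^{-1/3})\bigr)\,rf_1(u_m),\qquad
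R_m^{(j)}=\bigl(1+O(n^{-1/3})\bigr)\,rf_\rho(u_m).
\]
The grid $(u_m)$ has mesh $O(n^{-1/3})$, so the minima over $m$ are $3r$ and $3\rho^{2/3}r$,
up to factors $1+O(n^{-1/3})$. Thus, for the full sample and for each training sample,
$\theta_n$ is of order $\tau:=\sqrt{\ln(n)}\,n^{-1/6}$. We apply Prop.~\ref{pro.loss} with
$K=2$ to these $V+1$ samples.

We also apply \eqref{eq.bias} to the data in $B_j$, given the other data, with
$t=\sh_m^{(-j)}$ whenever it is defined. As $\ell(s,\sh_m^{(-j)})\ge r/L$ by \eqref{eq.low},
and $n_j\ge n/L$, this gives
\[
P_n^{(j)}\bigl(\gamma(\sh_m^{(-j)})-\gamma(s)\bigr)=(1+O(\tau))\,\ell(s,\sh_m^{(-j)})
\]
uniformly in $m$ and $j$, with probability at least $1-Ln^{-2}$. The average over $j$ of the
left-hand side is minimized by $\mh_{\mathrm{CV}}$.

Let $u:=u_{\mh_{\mathrm{CV}}}$ and $y:=\rho^{-1/3}$. Use \eqref{eq.low} for
$\mh_{\mathrm{CV}}$, and \eqref{eq.up} for the model whose $u_m$ is closest to $y$. We get
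$\min\{f_\rho(u),2f_\rho(y)\}\le f_\rho(y)+L\tau$. Hence $u\le f_\rho(u)\le L$ and
\[
L\tau\ge f_\rho(u)-f_\rho(y)=\frac{(u-y)^2(2u+y)}{u^2y^3}\ge\frac{2(u-y)^2}u .
\]
Therefore $u=y+O(\sqrt\tau)$, and $R_{\mh_{\mathrm{CV}}}/\Rs=f_1(y)/3+O(\sqrt\tau)$. Since
$f_1(y)/3=1+\kappa(V)\le\rho^{2/3}<2$, Prop.~\ref{pro.loss} for the full sample shows that
the ratio of the losses is also $1+\kappa(V)+O(\sqrt\tau)$. Finally,
$\sqrt\tau=o(n^{-1/13})$. \qed

\subsection{Proof of Thm.~\ref{thm.main}}

By (Ap), $R_m\ge C_{\mathrm b}^-D_m^{-\beta_1}+\sigma_{\min}^2D_m/n\ge
n^{-\beta_1/(1+\beta_1)}/L$ for every $m$. By (P2) and (Ap),
$\Rs\le R_{m_0}\le L(n^{-\beta_2/2}+n^{-1/2})$. Hence
\[
\theta_n\le L\ln(n)\,n^{-\delta_0}=o(\epsilon_n).
\]
We may take $n$ large, by enlarging $K_2$. We work on the events of Prop.~\ref{pro.loss},
with $K=2\eta$, and of Prop.~\ref{pro.crit}.

Let $m^\star$ minimize $R_m$ over $\M$. By \eqref{eq.up}, each of its cells contains at least
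$1/(L\theta_n)\ge3$ points, so $m^\star\in\Mh$. If the penalty is $\pen_W$, comparing the
criteria of $\mh$ and $m^\star$ through \eqref{eq.crit} gives
\begin{equation}\label{eq.sel}
(1-L\theta_n)R_{\mh}\le(2\eta-1+L\theta_n)\Rs .
\end{equation}
In particular $R_{\mh}\le2\eta\Rs$. Using \eqref{eq.up}, \eqref{eq.sel} and \eqref{eq.low} in
turn,
\[
\ell(s,\sh_{\mh})\le(1+L\theta_n)R_{\mh}\le(2\eta-1+L\theta_n)\Rs
\le(2\eta-1+L\theta_n)\inf_{m\in\M}\ell(s,\sh_m).
\]
This proves \eqref{eq.oracle}, and no constant so far depends on $V$.

If the penalty is $\pen_{\mathrm{VF}}$, we also work on the event of Lemma~\ref{le.norm}. As
$D_{m^\star}/n\le L\theta_n$ by \eqref{eq.basic}, the same comparison gives
\[
(1-L\theta_n-LD_{\mh}/n)R_{\mh}\le(2\eta-1+L\theta_n)\Rs .
\]
The factor on the left is at least $1/2$, because $D_{\mh}/n\le4/\ln(n)$. Hence
$D_{\mh}/n\le LR_{\mh}\le L\Rs\le L\theta_n$. So \eqref{eq.sel} holds again, and
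\eqref{eq.oracle} follows as before.

Finally, $\ell(s,\sh_{\mh})\le4A^2$ always. Taking expectations and replacing $K_2$ by $4K_2$
yields \eqref{eq.oracleE}. \qed

\subsection{The excess loss (proof of Prop.~\ref{pro.loss})}

By Bernstein's inequality, with probability at least $1-Ln^{-2}$, we have
$|N_\lambda-np_\lambda|\le\sqrt{2np_\lambda x}+x$ for every cell of every model with
$D_m\le n$. For these models, (Ar) and \eqref{eq.basic} then give
\begin{equation}\label{eq.ratio}
\Bigl|\frac{N_\lambda}{np_\lambda}-1\Bigr|
\le\sqrt{\frac{2xD_m}{c_{\mathrm r}n}}+\frac{xD_m}{c_{\mathrm r}n}
\le Lx\sqrt{\frac{D_m}n}\le h\sqrt{R_m},
\end{equation}
where $h$ is a fixed constant times $\ln(n)$. Note that $h\sqrt{K\Rs}\le L\theta_n$. We work
on the event where \eqref{eq.p2} and \eqref{eq.ratio} hold, with $\theta_n$ small.

If $m$ has an empty cell, \eqref{eq.low} is trivial. Otherwise $D_m\le n$, and comparing
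$p_1(m)$ with $p_2(m)$ term by term gives $|p_1(m)-p_2(m)|\le h\sqrt{R_m}\,p_1(m)$. By
\eqref{eq.pyth} and \eqref{eq.p2},
\begin{equation}\label{eq.key}
\bigl|\ell(s,\sh_m)-R_m\bigr|\le h\sqrt{R_m}\;\ell(s,\sh_m)+L\theta_nR_m .
\end{equation}
The map $z\mapsto z/(1+h\sqrt z)$ is increasing. So, with $z=\min\{R_m,K\Rs\}$,
\[
\ell(s,\sh_m)\ge\frac{(1-L\theta_n)R_m}{1+h\sqrt{R_m}}
\ge\frac{(1-L\theta_n)z}{1+h\sqrt z}\ge(1-L\theta_n)z ,
\]
which is \eqref{eq.low}.

Now let $R_m\le K\Rs$. Then $D_m/n\le L\theta_n\le1$ and $h\sqrt{R_m}\le L\theta_n\le1/2$. By
\eqref{eq.ratio} and (Ar), $N_\lambda\ge np_\lambda/2\ge c_{\mathrm r}n/(2D_m)\ge1/(L\theta_n)$.
In particular no cell is empty, and \eqref{eq.key} gives the upper bound in \eqref{eq.up}.
\qed

\subsection{The penalized criterion (proof of Prop.~\ref{pro.crit})}

Fix $m$ and argue conditionally, on the event $m\in\Mh$. By \eqref{eq.strat},
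\begin{equation}\label{eq.third}
k_{\lambda j}\le\lceil N_\lambda/2\rceil\le2N_\lambda/3 ,
\end{equation}
so $\Delta_{\lambda j}:=\muh_\lambda^{(-j)}-\muh_\lambda$ is well defined. Since
$V^{-1}\sum_jP_n^{W_j}=P_n$, we may replace $\gamma(\sh_m^{(-j)})$ by
$\gamma(\sh_m^{(-j)})-\gamma(\sh_m)$ in the definition of $\pen_W$. By Pythagoras' theorem,
this difference sums to $N_\lambda\Delta_{\lambda j}^2$ over the data in $J_\lambda$, and to
$-(N_\lambda-k_{\lambda j})\Delta_{\lambda j}^2$ over the data in $J_\lambda\setminus B_j$.
With $C_{\mathrm{ov}}:=C/(V-1)\in[1,\eta]$, we obtain
\[
\pen_W(m)=\frac{C_{\mathrm{ov}}}n\sum_{\lambda,j}
\Bigl(\frac{V-1}VN_\lambda+N_\lambda-k_{\lambda j}\Bigr)\Delta_{\lambda j}^2 .
\]

Fix $\lambda$, and write $N=N_\lambda$ and $k_j=k_{\lambda j}$. The variable
$\Delta_{\lambda j}$ is a linear form in $(\xi_i)_{i\in J_\lambda}$, with $N-k_j$ coefficients
equal to $1/(N-k_j)-1/N$ and $k_j$ coefficients equal to $-1/N$. Their squares sum to
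$k_j/(N(N-k_j))$. Thus $n\pen_W(m)/C_{\mathrm{ov}}$ has the form considered in
Lemma~\ref{le.sq}, with
\begin{equation}\label{eq.w}
w_\lambda=1+\frac{V-1}V\sum_{j=1}^V\frac{k_j}{N-k_j}
=2+\sum_{j=1}^V\frac{k_j}N\cdot\frac{k_j-N/V}{N-k_j}.
\end{equation}
The map $k\mapsto k/(N-k)$ is convex and the $k_j$ have average $N/V$, so the first
expression is at least $2$. By \eqref{eq.strat} and \eqref{eq.third}, the second is at most
$2+3/N\le3$.

By Lemma~\ref{le.sq} and \eqref{eq.basic}, with probability at least $1-Ln^{-2}$, every
$m\in\Mh$ satisfies
\[
\Bigl|\pen_W(m)-\frac{C_{\mathrm{ov}}}n\sum_{\lambda\in\Lambda_m}w_\lambda v_\lambda\Bigr|
\le L\theta_nR_m .
\]
Combine this with \eqref{eq.pyth}, \eqref{eq.p2}, and \eqref{eq.bias} for $t=s_m$, whose
right-hand side is at most $L\theta_nR_m$ by \eqref{eq.basic}. The middle term of
\eqref{eq.crit} is then within $L\theta_nR_m$ of
\[
\ell(s,s_m)+\frac1n\sum_{\lambda\in\Lambda_m}(C_{\mathrm{ov}}w_\lambda-1)v_\lambda .
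\]
The result follows, since $1\le C_{\mathrm{ov}}w_\lambda-1\le2\eta-1+3\eta/N_\lambda$. \qed

\subsection{A technical lemma for blocks of unequal sizes}

\begin{lemma}\label{le.norm}
Under the assumptions of Prop.~\ref{pro.crit}, there is a constant $L$, which may also
depend on $V$, such that if $\theta_n\le1$, then with probability at least $1-Ln^{-2}$, every
$m\in\Mh$ satisfies
\[
D_m\le\frac{4n}{\ln(n)}\qquad\text{and}\qquad
|\pen_{\mathrm{VF}}(m)-\pen_W(m)|\le L\Bigl(\theta_n+\frac{D_m}n\Bigr)R_m .
\]
\end{lemma}

\begin{proof}
We may take $n$ large. Suppose that $D_m>4n/\ln(n)$, and let $Z$ be the number of empty
cells. By convexity,
\[
\E Z=\sum_\lambda(1-p_\lambda)^n\ge D_m(1-1/D_m)^n\ge D_m4^{-n/D_m}\ge\frac{4n^{0.65}}{\ln(n)} .
\]
Changing one $X_i$ moves $Z$ by at most $1$. So $Z\ge\E Z-\sqrt{nx/2}>0$ with probability at
least $1-2e^{-x}$, and then $m\notin\Mh$. The union bound gives the first claim.

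For $m\in\Mh$, let $T_j:=P_n^{(-j)}\gamma(\sh_m^{(-j)})$ and
$\bar v:=n^{-1}\sum_\lambda N_\lambda v_\lambda\le A^2$. From the definitions,
\[
\pen_{\mathrm{VF}}(m)-\pen_W(m)=C_{\mathrm{ov}}\sum_{j=1}^V\Bigl(\frac1V-\frac{n_j}n\Bigr)T_j
=C_{\mathrm{ov}}\sum_{j=1}^V\Bigl(\frac1V-\frac{n_j}n\Bigr)(T_j-\bar v).
\]
By \eqref{eq.strat} and \eqref{eq.third}, $|n_j-n/V|\le D_m$ and $n-n_j\ge n/3$. The
conditional mean of $T_j$ is
\[
\frac{\sum_\lambda(N_\lambda-k_{\lambda j}-1)v_\lambda}{n-n_j}.
\]
The numerator is within $2A^2D_m$ of $(1-1/V)n\bar v$, and the denominator is within $D_m$ of
$(1-1/V)n$. So this mean is within $9A^2D_m/n$ of $\bar v$. Moreover, $T_j$ is the minimum of
$P_n^{(-j)}\gamma(t)$ over the histograms $t$ bounded by $A$, so changing one $Y_i$ moves it
by at most $12A^2/n$. By bounded differences and the union bound, with probability at least
$1-Ln^{-2}$, every $m\in\Mh$ satisfies
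\[
|\pen_{\mathrm{VF}}(m)-\pen_W(m)|\le L\,\frac{D_m}n\Bigl(\frac{D_m}n+\sqrt{\frac xn}\Bigr).
\]
It remains to use $D_m/n\le LR_m$ and $\sqrt{x/n}\le L\theta_n\sqrt{\Rs}\le L\theta_n$.
\end{proof}

\end{document}
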